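\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Zq}{\mathcal{Z}}

\begin{document}

\title{\bf The Cost of Unknown Variance in Multistage Tests\\ for a Normal Mean}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A multistage test designed for known variance is commonly adapted to unknown variance by replacing each normal critical value with the Student critical value of the same level. In this paper, we determine what this substitution does to the operating characteristic function. For one-sided tests with nondecreasing nominal levels, we prove that it strictly increases the Type I error. The inequality holds for finite samples and any number of stages, under a mild and explicit condition on the boundary. We also prove that, with an error $O(n^{-2})$ uniformly in the mean, the substitution amounts to losing $c^2/2$ observations at a stage whose normal critical value is $c$. The effect can therefore be predicted and corrected by known-variance computations alone.
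\end{abstract}

\section{Introduction}

Let independent normal observations with mean $\mu$ and variance $\sigma^2$ be inspected at sample sizes $n_1<\cdots<n_s$, in order to compare $\mu$ with a given value $\gamma$. Put $\theta=(\mu-\gamma)/\sigma$. According as $\sigma$ is known or not, the statistic of stage $\ell$ is
\[
Z_\ell=\frac{\sqrt{n_\ell}\,(\overline X_\ell-\gamma)}{\sigma}
\qquad\text{or}\qquad
T_\ell=\frac{\sqrt{n_\ell}\,(\overline X_\ell-\gamma)}{\widehat\sigma_\ell},
\]
where $\overline X_\ell$ and $\widehat\sigma_\ell^2$ are the sample mean and the unbiased sample variance. Chen \cite{Chen} gives a plan for each situation. His second plan is obtained from the first essentially by writing Student quantiles in place of normal quantiles, but the risks of the two plans are then tuned separately, the second by a much heavier computation. This raises a question: how are the operating characteristic (OC) functions of two such plans related?

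In its plainest form the substitution goes back to Pocock \cite{Pocock}. A test that rejects as soon as $Z_\ell>c_\ell$ is replaced by the test that rejects as soon as $T_\ell>t_\ell$, where $t_\ell$ has the same nominal level as $c_\ell$. Each stage keeps its level, but the dependence between stages changes. Earlier work on this change is mostly numerical. Jennison and Turnbull \cite{JT91} compute exact error probabilities by recursive integration, and corrected critical values have been obtained by simulation \cite{SF} and by integration \cite{RM}. The accuracy of the substitution is examined for particular designs in \cite{JT00,NRT}; for the Welch statistic and non-normal data, simulations show deviations in both directions \cite{XMKF}. On the theoretical side, Mattner \cite{Mattner} shows that $o(n)$ optional extra observations inflate the levels of the $t$-test and the $z$-test equally to first order. For a single stage, Hodges and Lehmann \cite{HL} show that the $t$-test needs about $c^2/2$ more observations than the $z$-test; see also Guenther \cite{Guenther}. We know of no general inequality between the two multistage tests, and of no multistage form of the Hodges--Lehmann result.

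We establish the following. i) For one-sided tests with nondecreasing levels, the substitution strictly increases the Type I error, under a growth condition on the boundary. No limit is taken. ii) The growth condition holds automatically unless a group consists of one observation or the first level is very small for its sample size. iii) Up to $O(n_1^{-2})$, the whole OC function of the $t$-test is that of the $z$-test with sample sizes $n_\ell-c_\ell^2/2$. iv) With equal risks, Chen's unknown-variance plan is equivalent in the same sense to an explicit known-variance plan.

Section 2 contains the finite-sample inequality, Section 3 the approximation of OC functions, and Section 4 its application to plans with an indifference zone. Section 5 concludes. The proofs are collected in the appendices.

Our notation covers two problems at once. The case $p=1$ is the one-sample problem above. The case $p=2$ is the comparison of two normal samples with means $\mu,\mu'$, common variance and $n_\ell/2$ observations each; there $Z_\ell$ and $T_\ell$ are the usual two-sample statistics, with pooled variance, and $\theta=(\mu-\mu')/(2\sigma)$. We write $\nu_\ell=n_\ell-p$ for the degrees of freedom and $d_\ell=n_{\ell+1}-n_\ell$ for the group sizes, and assume $\nu_1\ge p$. The upper $\delta$-quantiles of the normal and Student distributions are $\Zq_\delta$ and $t_{\nu,\delta}$, and $\Phi,\phi$ are the standard normal distribution function and density. For real $n>0$ we put $Z(n)=W(n)/\sqrt n$, where $W$ is a Brownian motion with drift $\theta$. Thus $(Z_\ell)$ has the law of $(Z(n_\ell))$, and known-variance tests make sense for fractional sample sizes.

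\section{Comparing Type I Errors for Finite Samples}

To a critical value $t_\ell$ we attach the number
\[
y_\ell=t_\ell\sqrt{\frac{n_\ell}{\nu_\ell+t_\ell^2}}.
\]
For $p=1$ this is the equivalent critical value for $\sum(X_k-\gamma)/\sqrt{\sum(X_k-\gamma)^2}$. Our first result is the following.

\begin{theorem}\label{thm:ineq}
Let $s\ge2$, $\theta_0\le0$ and $t_1,\dots,t_s>0$. Suppose that the levels $\delta_\ell=\Pr\{T_\ell>t_\ell\mid\theta_0\}$ satisfy $\delta_1\le\cdots\le\delta_s$, and that
\begin{equation}\label{growth}
\frac{y_{\ell+1}^2}{y_\ell^2}\le K_\ell^2:=1+\frac{(d_\ell-1)(3d_\ell+1)}{4\,d_\ell\,n_\ell},\qquad \ell=1,\dots,s-1.
\end{equation}
Then
\[
\Pr\{T_\ell>t_\ell\text{ for some }\ell\mid\theta_0\}
>\Pr\{Z_\ell>\Zq_{\delta_\ell}\text{ for some }\ell\mid\theta=0\}.
\]
\end{theorem}

The proof is in Appendix A. For $\theta_0=0$ we have $t_\ell=t_{\nu_\ell,\delta_\ell}$, so a known-variance test of size exactly $\alpha$ becomes a test of size greater than $\alpha$. The case $\theta_0<0$ gives the same conclusion when noncentral quantiles are used at the endpoint of an indifference zone. Nondecreasing levels include the boundaries of Pocock \cite{Pocock} and of O'Brien and Fleming \cite{OF}.

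Condition (\ref{growth}) can be checked directly for any design, and it is trivial when the $y_\ell$ do not increase. It also follows from a condition on the first critical value alone.

\begin{theorem}\label{thm:suff}
Let $\theta_0\le0$, $t_1,\dots,t_s>0$ and $\delta_1\le\cdots\le\delta_s$. Put $d=\min_\ell d_\ell$ and $w=t_1^2/\nu_1$. Then (\ref{growth}) holds provided that
\[
\frac{\log(1+w)}{w}\ge\Big(\frac{d+1}{2d}\Big)^2 .
\]
In particular, it holds if $d\ge2$ and $w\le1.8$, if $d\ge3$ and $w\le3$, or if $d\ge5$ and $w\le4.9$.
\end{theorem}

The proof is in Appendix B. Take $\theta_0=0$. Since $t_{9,0.0005}\approx4.781$ and $t_{11,0.0005}\approx4.437$, the Type I error is inflated for every nondecreasing sequence of levels in $[0.0005,\frac12)$ as soon as $\nu_1\ge9$ and $d\ge3$, or $\nu_1\ge11$ and $d\ge2$. The number and spacing of the stages are otherwise arbitrary. For $p=2$ the requirement $d\ge2$ is automatic, so monitoring after every pair is covered.

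\section{Approximation of OC Functions}

We next determine the size of the effect, under the null hypothesis and under all alternatives. Let $r_{ij}=r_{ji}=\sqrt{n_i/n_j}$ for $i\le j$, let $F$ be the distribution function of the centered normal vector with covariance $(r_{ij})$, and let $F_j$, $F_{ij}$ denote its partial derivatives.

\begin{theorem}\label{thm:oc}
Fix $s$ and $C>1$. Suppose that $1+C^{-1}\le n_{\ell+1}/n_\ell\le C$ and $|c_\ell|\le C$ for all $\ell$. Define
\[
t_\ell=t_{\nu_\ell,\,1-\Phi(c_\ell)},\qquad \widetilde n_\ell=n_\ell-\frac{c_\ell^2}{2}.
\]
The following statements hold as $n_1\to\infty$, with constants depending only on $s$ and $C$.

(I) Uniformly in $\theta\in\mathbb R$,
\[
\Pr\{T_\ell\le t_\ell\text{ for all }\ell\mid\theta\}
=\Pr\{Z(\widetilde n_\ell)\le c_\ell\text{ for all }\ell\mid\theta\}+O(n_1^{-2}).
\]

(II) At $\theta=0$, the probability that some $T_\ell>t_\ell$ minus the probability that some $Z_\ell>c_\ell$ equals
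\begin{equation}\label{excess}
\frac14\sum_{i<j}r_{ij}\Big(\frac{c_i^2}{n_i}-\frac{c_j^2}{n_j}\Big)F_{ij}(c_1,\dots,c_s)+O(n_1^{-2}).
\end{equation}
\end{theorem}

The proof is in Appendix C. For $s=1$, statement (I) recovers the deficiency $c^2/2$ of \cite{HL}, which affects only the power. With several stages the same quantity also accounts for the change in dependence, and hence in size.

Since $F_{ij}>0$ for $i\ne j$, the excess (\ref{excess}) is of exact order $1/n_1$ for fixed $c_1\ge\cdots\ge c_s>0$ and $s\ge2$. Its leading term is negative when $c_\ell^2/n_\ell$ increases, so Theorem \ref{thm:ineq} cannot hold for arbitrary boundaries.

Statement (I) also gives a correction. If the $c_\ell$ are chosen so that the known-variance test with sample sizes $n_\ell-c_\ell^2/2$ has size $\alpha$, then the $t$-test has size $\alpha+O(n_1^{-2})$, and the two power functions agree to the same order. For a constant critical value $c$, the whole loss falls on the first group. In Pocock's five-stage test, where $c=2.413$, it is about three observations.

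\section{Testing Plans with an Indifference Zone}

We return to the plans of \cite{Chen}, with $p=1$, indifference zone $|\theta|<\varepsilon$ and both risks equal to $\alpha$. Fix the number of stages $s$, the incremental factor $\rho>0$ and the tuning parameter $\zeta$, with $0<\zeta\alpha<\frac12$, and put $z=\Zq_{\zeta\alpha}$. Before its last stage, the known-variance plan has boundaries $\pm(z-\varepsilon\sqrt{n})$ at sample size $n$.

For unknown variance, let $n^*$ be the least $n$ with $t_{n-1,\zeta\alpha}\le\varepsilon\sqrt{n-1}$, and set
\[
n_\ell=\lceil n^*(1+\rho)^{\ell-s}\rceil,\qquad
b_\ell=t_{n_\ell-1,\zeta\alpha}-\varepsilon\sqrt{n_\ell-1}\quad(\ell<s),\qquad b_s=0.
\]
The plan stops at the first stage with $T_\ell\le-b_\ell$ or $T_\ell>b_\ell$. It accepts the null hypothesis in the first case and rejects it in the second.

\begin{theorem}\label{thm:chen}
Define
\[
\overline n_\ell=n_\ell-\frac{b_\ell^2}{2},\qquad
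z_\ell=z+\frac{(z-b_\ell)(z^2+zb_\ell+3)}{4n_\ell}.
\]
As $\varepsilon\to0$, the OC function of the unknown-variance plan differs by $O(\varepsilon^4)$, uniformly in $\theta$, from that of the known-variance plan with sample sizes $\overline n_\ell$, boundaries $\pm(z_\ell-\varepsilon\sqrt{\overline n_\ell})$ for $\ell<s$, and boundary $0$ at stage $s$.
\end{theorem}

The proof is in Appendix D. Apart from rounding and the value of $n^*$, the two plans of \cite{Chen} thus differ in two ways. Stage $\ell$ loses $b_\ell^2/2$ observations, and it gains a safety margin $z_\ell-z>0$, because a shifted central quantile is used where the null distribution is noncentral.

\section{Conclusion}

We have shown that replacing normal by Student quantiles strictly inflates the Type I error of one-sided multistage tests with nondecreasing levels that satisfy (\ref{growth}). To second order, the effect on the whole OC function is a loss of $c_\ell^2/2$ observations at stage $\ell$. We do not know whether (\ref{growth}) can be dropped. In particular, Theorem \ref{thm:ineq} does not cover the one-sample test with a small constant level applied after every observation. For plans with two boundaries, our results are asymptotic only.

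\appendix

\section{Proof of Theorem \ref{thm:ineq}}

As in the comparison arguments of Plackett \cite{Plackett} and Slepian \cite{Slepian}, we join the two tests by a path and determine the sign of a derivative. Along our path the mean decreases while the level of each stage is held fixed. The conical rejection regions then open into half-spaces, one after another.

Take $\sigma=1$ and $\gamma=0$. Both problems have the following form. The variables $X_k\sim N(\theta v_k,1)$ are independent, stage $\ell$ uses the first $N_\ell=\nu_\ell+1$ of them, and $\sum_{k\le N_\ell}v_k^2=n_\ell$. For $p=1$ all $v_k=1$. For $p=2$ use the normalized differences of paired observations, with $v_k=\sqrt2$, and the Helmert contrasts of their normalized sums, with $v_k=0$. Put
\[
S_\ell=\sum_{k\le N_\ell}v_kX_k,\qquad R_\ell=\Big(\sum_{k\le N_\ell}X_k^2\Big)^{1/2},\qquad Y_\ell=\frac{S_\ell}{R_\ell}.
\]
Then $Z_\ell=S_\ell/\sqrt{n_\ell}$, $\nu_\ell\widehat\sigma_\ell^2=R_\ell^2-Z_\ell^2$, and $T_\ell\le t_\ell$ is equivalent to $Y_\ell\le y_\ell$. Write $P_m$ for the law with $\theta=-m$. By polar coordinates, the density of $(Y_\ell,R_\ell)$ under $P_m$ is proportional to
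\begin{equation}\label{polar}
(1-y^2/n_\ell)^{\nu_\ell/2-1}\;r^{\nu_\ell}\,e^{-r^2/2-myr}.
\end{equation}
Given $(Y_\ell,R_\ell)$, the law of $(X_1,\dots,X_{N_\ell})/R_\ell$ depends on neither $R_\ell$ nor $m$.

Let $m_0=-\theta_0$ and $m_\ell=\Zq_{\delta_\ell}/\sqrt{n_\ell}$. The assumptions give $0\le m_0<m_s<\cdots<m_1$. Define the smooth function $y_\ell(m)$ by
\[
P_m\{Y_\ell>y_\ell(m)\}=\delta_\ell .
\]
It starts from the given $y_\ell$ at $m_0$, is positive for $m<m_\ell$, and vanishes at $m_\ell$. In Lemmas 1 and 2 we drop the index $\ell$ and mark quantities of stage $\ell+1$ with a subscript $+$. We use the decreasing function $\lambda(L)=L/(e^L-1)$, $L>0$.

\begin{lemma}\label{lem:x}
For $m_0\le m<m_{\ell+1}$, the quantity $x=-\nu\log(1-y(m)^2/n)$ satisfies $x_+\le x$. This does not require (\ref{growth}).
\end{lemma}

\begin{proof}
By (\ref{polar}), the likelihood ratio of $P_m$ to $P_0$ for the direction of $(X_1,\dots,X_{N_+})$ is a positive nonincreasing function $\Lambda(Y_+)$. The Neyman--Pearson argument gives
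\[
0\ge\delta-\delta_+=\E_0\big[\Lambda(Y_+)(\one\{Y>y\}-\one\{Y_+>y_+\})\big]
\ge\Lambda(y_+)\big[P_0\{Y>y\}-P_0\{Y_+>y_+\}\big].
\]
By symmetry, $P_0\{|Y|>y\}\le P_0\{|Y_+|>y_+\}$. Under $P_0$, the variable $-\nu\log(1-Y^2/n)$ has density $f_\nu(a)\propto e^{-a/2}(1-e^{-a/\nu})^{-1/2}$ on $a>0$, and
\[
\frac{d}{da}\log\frac{f_\nu(a)}{f_{\nu_+}(a)}=\frac{\lambda(a/\nu_+)-\lambda(a/\nu)}{2a}>0.
\]
So $f_\nu$ is stochastically larger than $f_{\nu_+}$. As $x$ cuts off an upper tail of $f_\nu$ no larger than the tail of $f_{\nu_+}$ cut off by $x_+$, we get $x\ge x_+$.
\end{proof}

With $\Psi_x(\nu)=(\nu+p)(1-e^{-x/\nu})$, we therefore have
\begin{equation}\label{Psi}
y^2=\Psi_x(\nu),\qquad y_+^2\le\Psi_x(\nu_+),\qquad
\frac{d}{d\nu}\log\Psi_x(\nu)=\frac1{\nu+p}-\frac{\lambda(x/\nu)}{\nu}.
\end{equation}

\begin{lemma}\label{lem:keep}
Condition (\ref{growth}) persists along the path: $y_{\ell+1}(m)\le K_\ell\,y_\ell(m)$ for $m_0\le m<m_{\ell+1}$.
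\end{lemma}

\begin{proof}
Since $K_\ell\ge1$, it suffices to show that $y_+/y$ has a nonpositive derivative at any $m$ where $y_+>y$.

Write $X=\xi-mv$ with $\xi$ standard normal. For fixed $\xi$ we have $\partial_mY=-(n-Y^2)/R$. Differentiating the definition of $y(m)$ gives
\begin{equation}\label{ydot}
\dot y=-(n-y^2)\,\E_m[1/R\mid Y=y].
\end{equation}
Let $U$ have the law of $R/y$ given $Y=y$. Its density is $f(u)\propto u^\nu e^{-y^2(u^2/2+mu)}$. Integration by parts yields $\nu\E[1/U]=y^2(m+\E U)$ and $y^2\E[U^2+mU]=\nu+1$. Hence
\begin{equation}\label{two}
-\frac{\dot y}{y}=\Big(1+\frac p\nu\Big)e^{-x/\nu}\,(m+\E U),\qquad
\E[U^2+mU]=\frac{\nu+1}{\nu+p}\cdot\frac1{1-e^{-x/\nu}}.
\end{equation}

Suppose that $y_+>y$. Then $x>p$. Indeed, $1/\lambda(L)\le1+L$ for $L\le1$, so for $x\le p$ the derivative in (\ref{Psi}) is nonpositive on $[p,\infty)$, which would give $y_+\le y$. For $x>p$ the function $(1+pa)e^{-xa}$ decreases in $a\ge0$. Together with $x_+\le x$, this shows that the factor $(1+p/\nu)e^{-x/\nu}$ in (\ref{two}) is at least as large at stage $\ell+1$ as at stage $\ell$.

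It remains to prove $\E U_+\ge\E U$. The ratio
\[
f_+(u)/f(u)\propto u^{d}e^{-(y_+^2-y^2)(u^2/2+mu)}
\]
is log-concave and tends to $0$ at both ends. So $\{f_+>f\}$ is a bounded interval $(u_1,u_2)$, and $\int(u-u_1)(u_2-u)(f_+-f)\,du\ge0$. This can be rewritten as
\[
(u_1+u_2+m)(\E U_+-\E U)\ge\E[U_+^2+mU_+]-\E[U^2+mU].
\]
The right side is nonnegative by (\ref{two}) and Lemma \ref{lem:x}. Thus $-\dot y_+/y_+\ge-\dot y/y$.
\end{proof}

The next lemma explains the constants $K_\ell$. Its use of a moment recurrence is modeled on bounds for ratios of Bessel functions, as in Amos \cite{Amos}.

\begin{lemma}\label{lem:ratio}
For $i<j$ and every $m$,
\[
\E_m[R_i/R_j\mid Y_i,\dots,Y_j,R_j]\le(K_i\cdots K_{j-1})^{-1}.
\]
\end{lemma}

\begin{proof}
By the remark after (\ref{polar}) we may take $m=0$. For $i\le\ell<j$ put
\[
B_\ell=\frac{R_\ell}{R_{\ell+1}},\qquad \eta_\ell=\frac{S_{\ell+1}-S_\ell}{\sqrt{d_\ell}\,R_{\ell+1}},
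\qquad\text{so that}\qquad Y_{\ell+1}=B_\ell Y_\ell+\sqrt{d_\ell}\,\eta_\ell .
\]
By spherical symmetry, $Y_i$, the pairs $(B_\ell,\eta_\ell)$ and $R_j$ are mutually independent. Given $Y_i,\dots,Y_j,R_j$, the $B_\ell$ are therefore independent, and the law of $B_\ell$ depends only on $(Y_\ell,Y_{\ell+1})$. Since $R_i/R_j=\prod B_\ell$, it suffices to show that $M=\E[B_\ell\mid Y_\ell,Y_{\ell+1}]\le1/K_\ell$.

Drop the index $\ell$ again. If $d=1$, then $B\le1=1/K$. If $d\ge2$, the density of $(B,\eta)$ is proportional to $b^{N-1}(1-b^2-\eta^2)^{(d-3)/2}$. The conditional density of $B$ is thus proportional to $b^{N-1}D(b)^{(d-3)/2}$ on the interval where $b>0$ and
\[
D(b)=1-b^2-(Y_+-bY)^2/d>0.
\]
The function $b^ND(b)^{(d-1)/2}$ vanishes at both ends of this interval. Integrating its derivative gives
\[
N(d-Y_+^2)+(2N+d-1)YY_+M=(N+d-1)(d+Y^2)\,\E[B^2\mid Y,Y_+].
\]
The right side is at least $(N+d-1)(d+Y^2)M^2$. By completing the square in $Y_+$, the left side is at most $Nd+(2N+d-1)^2Y^2M^2/(4N)$. Using $Y^2\le n$, we obtain
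\[
\frac1{M^2}\ge1+\frac{d-1}{N}-\frac{(d-1)^2n}{4dN^2}
=1+\frac{d-1}{n}\Big(a-\frac{d-1}{4d}a^2\Big),\qquad a=\frac nN\in[1,2].
\]
The last expression increases in $a$ on $[1,2]$ and equals $K^2$ at $a=1$.
\end{proof}

We also need a monotonicity property of a Stein kernel \cite{Stein}.

\begin{lemma}\label{lem:kernel}
Let $\nu\ge1$ and $\kappa\ge0$. Let $\pi(r)\propto r^{\nu-1}e^{-r^2/2-\kappa r}$ be a density on $(0,\infty)$, with mean $\overline r$. Then
\[
\omega(r)=\frac1{r\pi(r)}\int_0^r(\overline r-u)\pi(u)\,du
\]
is positive, bounded and nonincreasing.
\end{lemma}

\begin{proof}
Positivity is clear, and $\omega(0+)=\overline r/\nu$. For $a>0$,
\[
r\pi(r)\,(\omega(r)-a)=\int_0^r\big[\overline r-u-a(\nu-u^2-\kappa u)\big]\pi(u)\,du,
\]
and this function vanishes at $0$ and at $\infty$. If $\omega(r_1)<a<\omega(r_2)$ for some $r_1<r_2$, the bracket would take the signs $-,+,-$ in this order. That is impossible, because the bracket is convex in $u$.
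\end{proof}

We can now prove the theorem. For $m\in[m_0,m_1]$, call stage $\ell$ \emph{active} if $m<m_\ell$ and \emph{frozen} otherwise. The active stages precede the frozen ones. Define
\[
A_\ell(m)=\begin{cases}\{Y_\ell\le y_\ell(m)\}&\text{if $\ell$ is active},\\
\{Z_\ell+m\sqrt{n_\ell}\le\Zq_{\delta_\ell}\}&\text{if $\ell$ is frozen},\end{cases}
\qquad Q(m)=P_m\Big\{\bigcap_\ell A_\ell(m)\Big\}.
\]
Both expressions for $A_\ell$ reduce to $\{Z_\ell\le0\}$ at $m=m_\ell$, so $Q$ is continuous. The theorem asserts that $Q(m_0)<Q(m_1)$. We shall show that $\dot Q\ge0$ between consecutive points $m_\ell$, with strict inequality on $(m_2,m_1)$.

\medskip\noindent\emph{The derivative.}
Write $X=\xi-mv$ again. As sets of values of $\xi$, the frozen events do not move. Given the component of $\xi$ orthogonal to $v$, each $A_\ell(m)$ is a half-line $(-\infty,h_\ell(m)]$ for the remaining standard normal coordinate. Hence $Q(m)=\E\,\Phi(\min_\ell h_\ell(m))$. Locally in $m$, $|\dot h_\ell|$ is bounded by a multiple of $1+\widehat\sigma_\ell$. Ties among the $h_\ell(m)$ have probability zero, since given the data of one stage the statistics of later stages have continuous distributions. So we may differentiate under the expectation, and $\dot Q$ is the sum of the fluxes through the moving faces:
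\[
\dot Q=\sum_{i\text{ active}}f_{Y_i}(y_i)\;
\E_m\Big[\Big(\dot y_i+\frac{n_i-y_i^2}{R_i}\Big)\prod_{\ell\ne i}\one_{A_\ell}\ \Big|\ Y_i=y_i\Big].
\]
Here $f_{Y_i}$ is the density of $Y_i$, and $y_i$ now stands for $y_i(m)$.

Fix an active $i$ and condition on $Y_i=y_i$, $R_i=r$. The earlier and later events are then independent. The earlier ones depend only on the direction of $(X_1,\dots,X_{N_i})$, so their probability does not depend on $r$. Let $q(r)$ be the probability of the later ones, for which
\begin{equation}\label{future}
S_j=y_ir+\sum_{N_i<k\le N_j}v_kX_k,\qquad R_j^2=r^2+\sum_{N_i<k\le N_j}X_k^2\qquad(j>i).
\end{equation}
Take $\pi$ as in Lemma \ref{lem:kernel}, with $\nu=\nu_i$ and $\kappa=my_i$. The conditional density of $R_i$ is $r\pi(r)/\overline r$, so $\E_m[1/R_i\mid Y_i=y_i]=1/\overline r$. By (\ref{ydot}), the $i$-th term of $\dot Q$ is a nonnegative multiple of
\[
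I=\int_0^\infty(\overline r-r)\,q(r)\,\pi(r)\,dr .
\]
For $m\in(m_2,m_1)$ only stage $1$ is active and the multiple is positive. By (\ref{future}), $q$ is then strictly decreasing, so $I>0$. It remains to prove $I\ge0$ in general.

\medskip\noindent\emph{The sign of $I$.}
For $j>i$, replace $\one_{A_j}$ by $\chi_j(Y_j)$ if $j$ is active and by $\chi_j(S_j)$ if $j$ is frozen. Here $\chi_j$ is smooth and decreases from $1$ to $0$ on a short interval ending at the threshold. For active $j$ we take this interval inside $(0,y_j]$. By dominated convergence it suffices to prove $I\ge0$ for the smoothed $q$. Integration by parts gives
\[
I=-\int_0^\infty\omega(r)\,q'(r)\,r\pi(r)\,dr,
\]
and the product rule splits this into one term for each $j>i$. For frozen $j$ the term is nonnegative, because $\partial_rS_j=y_i>0$. For active $j$, put $B=R_i/R_j$. By (\ref{future}), $\partial_rY_j=(y_i-Y_jB)/R_j$, so the term equals
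\begin{equation}\label{term}
\overline r\;\E_m\Big[\frac{|\chi_j'(Y_j)|}{R_j}\prod_{\ell>i,\ \ell\ne j}\chi_\ell\ \cdot\ \omega(R_jB)\,(y_i-Y_jB)\ \Big|\ Y_i=y_i\Big].
\end{equation}
Let $\mathcal G$ be generated by $Y_i,\dots,Y_j$, $R_j$ and the $X_k$ with $k>N_j$. All stages between $i$ and $j$ are active, so the factors before the dot in (\ref{term}) are $\mathcal G$-measurable. They are nonnegative, and their product vanishes unless $0<Y_j\le y_j$. In that case $\omega(R_jB)$ and $y_i-Y_jB$ are both nonincreasing in $B$, by Lemma \ref{lem:kernel}. Chebyshev's association inequality gives
\[
\E_m[\omega(R_jB)(y_i-Y_jB)\mid\mathcal G]\ \ge\ \E_m[\omega(R_jB)\mid\mathcal G]\;\big(y_i-y_j\,\E_m[B\mid\mathcal G]\big).
\]
The observations after stage $j$ are independent of the earlier ones, so Lemmas \ref{lem:ratio} and \ref{lem:keep} yield
\[
\E_m[B\mid\mathcal G]\le(K_i\cdots K_{j-1})^{-1}\le y_i/y_j .
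\]
Hence (\ref{term}) is nonnegative, $I\ge0$, and the theorem follows. \qed

\section{Proof of Theorem \ref{thm:suff}}

Apply Lemma \ref{lem:x} at $m=m_0$. It shows that $x_\ell=\nu_\ell\log(1+t_\ell^2/\nu_\ell)$ is nonincreasing in $\ell$. For every real $\nu\ge\nu_\ell$ we therefore have
\[
\lambda(x_\ell/\nu)\ge\lambda(x_1/\nu_1)=\frac{\log(1+w)}{w}=:\lambda_1 .
\]
The derivative in (\ref{Psi}) is then at most $(1-\lambda_1)/(\nu+p)$. Integrating it and using Bernoulli's inequality,
\[
\frac{y_{\ell+1}^2}{y_\ell^2}\le\Big(1+\frac{d_\ell}{n_\ell}\Big)^{1-\lambda_1}\le1+\frac{(1-\lambda_1)d_\ell}{n_\ell}.
\]
By assumption $\lambda_1\ge(d_\ell+1)^2/(4d_\ell^2)$, that is, $(1-\lambda_1)d_\ell\le(d_\ell-1)(3d_\ell+1)/(4d_\ell)$. This is (\ref{growth}).

Finally, $\log(1+w)/w$ is decreasing. At $w=1.8,\ 3,\ 4.9$ it exceeds $0.57,\ 0.46,\ 0.362$, and the values required for $d=2,3,5$ are $9/16$, $4/9$, $9/25$. \qed

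\section{Proof of Theorem \ref{thm:oc}}

Take $\sigma=1$ and write $n=n_1$. Put $\xi_\ell=Z_\ell-\theta\sqrt{n_\ell}$, so that $\xi=(\xi_1,\dots,\xi_s)$ has distribution function $F$. Its covariance ranges over a compact set of nonsingular matrices. Let
\[
V_k=\frac{\xi_{k-1}-r_{k-1,k}\,\xi_k}{\sqrt{1-r_{k-1,k}^2}},\qquad H_\ell=\sum_{k=2}^\ell(V_k^2-1).
\]
For each $j$, the variables $V_2,\dots,V_j,\xi_j$ are independent and standard normal. Splitting the sum of squares within and between groups, as in \cite[Lemma 1]{Chen}, gives
\[
\nu_\ell\widehat\sigma_\ell^2=\Gamma_\ell+V_2^2+\cdots+V_\ell^2 .
\]
Here $(\Gamma_\ell)$ is independent of $\xi$ and has independent chi-square increments, and $\Gamma_\ell$ has $\nu_\ell-\ell+1$ degrees of freedom. Thus $\widehat\sigma_\ell^2=1+G_\ell+H_\ell/\nu_\ell$, where $G_\ell=(\Gamma_\ell-\E\Gamma_\ell)/\nu_\ell$. The $G_\ell$ have mean zero, $\E G_iG_j=2/n_j+O(n^{-2})$ for $i\le j$, and their joint moments of orders three and four are $O(n^{-2})$. We condition on $\max|G_\ell|\le\frac13$, which changes these moments and all probabilities by exponentially small amounts.

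The event $\{T_\ell\le t_\ell\text{ for all }\ell\}$ is $\{\xi+g(\xi)\le x\}$, coordinatewise, where
\[
g_\ell(\xi)=c_\ell-t_\ell\sqrt{1+G_\ell+H_\ell/\nu_\ell},\qquad x_\ell=c_\ell-\theta\sqrt{n_\ell}.
\]
The parameter $\theta$ enters only through $x$. We use the classical expansion \cite[26.7.5]{AS}
\begin{equation}\label{fisher}
t_{\nu,\,1-\Phi(c)}=c+\frac{c^3+c}{4\nu}+O(\nu^{-2}),\qquad\text{uniformly for bounded }c.
\end{equation}

\begin{lemma}\label{lem:exp}
Uniformly in $x\in\mathbb R^s$, with $F$ and its derivatives evaluated at $x$,
\begin{align*}
\Pr\{\xi+g\le x\}=F&+\sum_j\Big(\frac{c_j^3}{4n_j}F_j+\frac{c_j^2}{4n_j}F_{jj}
+\frac{c_j}{2n_j}\,\frac{\partial}{\partial x_j}\E[H_j\one\{\xi\le x\}]\Big)\\
&+\sum_{i<j}\frac{c_ic_j}{2n_j}F_{ij}+O(n^{-2}).
\end{align*}
\end{lemma}

\begin{proof}
Fix $G$ and put $\eta=\max|G_\ell|+n^{-1/2}$. The derivatives of $g$ of orders one to five are $O(n^{-1/2})$ uniformly in $\xi$, and $|g|=O(\eta(1+|\xi|))$. Let $f$ be smooth with bounded derivatives and $|f|\le1$. By Taylor's formula,
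\[
f(\xi+g)=\sum_{k=0}^3\frac{D^kf(\xi)[g,\dots,g]}{k!}+\int_0^1\frac{(1-u)^3}{6}\,D^4f(\xi+ug)[g,g,g,g]\,du .
\]
For large $n$ the matrix $I+uDg$ has a uniformly bounded inverse, and
\[
(\nabla f)(\xi+ug)=(I+uDg)^{-\top}\nabla_\xi[f(\xi+ug)].
\]
Using this identity, integrate the remainder by parts four times against the density of $\xi$. Each resulting term is a product of $f(\xi+ug)$, a bounded function, a polynomial in $\xi$, and four factors that are components of $g$ or their derivatives. The expected remainder is therefore $O(\eta^4)$, and it is $O(n^{-2})$ after averaging over $G$.

In the terms with $k\le3$, average over $G$ first. Expanding the square root to third order and using (\ref{fisher}), we find
\[
\E_Gg_j=-\frac{c_j^3+2c_jH_j}{4n_j}+O^*,\qquad
\E_Gg_ig_j=\frac{c_ic_j}{2n_j}+O^*\ \ (i\le j),\qquad
\E_Gg_ig_jg_k=O^* .
\]
Here $O^*$ denotes a function of $\xi$ which, with its derivatives up to order three, is bounded by $n^{-2}$ times a fixed polynomial in $|\xi|$. After integration by parts the $O^*$ terms contribute $O(n^{-2})$, and the main terms are expectations of $f(\xi)$ times polynomials. None of the bounds involves derivatives of $f$, so we may let $f$ tend to $\one\{\cdot\le x\}$. Derivatives of $f$ then become derivatives in $x$ with the opposite sign, which gives the lemma.
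\end{proof}

Now we simplify this expansion. By the Markov property, $F_j=\phi(x_j)P^-P^+$, where $P^-$ and $P^+$ are the probabilities that $\xi_i-r_{ij}\xi_j\le x_i-r_{ij}x_j$ for all $i<j$ and for all $i>j$, respectively. Differentiating in $x_j$,
\begin{equation}\label{Fjj}
F_{jj}=-x_jF_j-\sum_{i\ne j}r_{ij}F_{ij}.
\end{equation}
For $i<j$, the variable $\xi_i-r_{ij}\xi_j$ is linear in $V=(V_2,\dots,V_j)$. Moreover, $\E[H_jh(V)]=\frac{d}{da}\E\,h(aV)\big|_{a=1}$ for bounded $h$. Taking for $h$ the indicator that defines $P^-$, we obtain
\begin{equation}\label{Hj}
\frac{\partial}{\partial x_j}\E[H_j\one\{\xi\le x\}]=-\sum_{i<j}(x_i-r_{ij}x_j)F_{ij}=-\sum_{i<j}(c_i-r_{ij}c_j)F_{ij}.
\end{equation}
When (\ref{Fjj}) and (\ref{Hj}) are inserted in Lemma \ref{lem:exp}, the terms in $c_ic_j$ cancel. What remains is
\begin{equation}\label{main}
\Pr\{T_\ell\le t_\ell\text{ for all }\ell\}
=F+\sum_j\frac{\theta c_j^2}{4\sqrt{n_j}}F_j
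+\sum_{i<j}\frac{r_{ij}}4\Big(\frac{c_j^2}{n_j}-\frac{c_i^2}{n_i}\Big)F_{ij}+O(n^{-2}).
\end{equation}
Setting $\theta=0$ proves (II).

The known-variance probability in (I) is the normal distribution function with correlations $\widetilde r_{ij}=\sqrt{\widetilde n_i/\widetilde n_j}$, $i<j$, evaluated at $\widetilde x_j=c_j-\theta\sqrt{\widetilde n_j}$. With $\vartheta=|\theta|\sqrt n$,
\[
\widetilde x_j-x_j=\frac{\theta c_j^2}{4\sqrt{n_j}}+O(\vartheta n^{-2}),\qquad
\widetilde r_{ij}-r_{ij}=\frac{r_{ij}}4\Big(\frac{c_j^2}{n_j}-\frac{c_i^2}{n_i}\Big)+O(n^{-2}).
\]
By Plackett's identity $\partial F/\partial r_{ij}=F_{ij}$ \cite{Plackett}, its first-order Taylor expansion about $(x,r)$ gives the main terms of (\ref{main}). On the segment from $(x,r)$ to $(\widetilde x,\widetilde r)$, every coordinate of the argument has modulus at least $\vartheta/2-C$. All first and second derivatives of $F$ in $(x,r)$ are therefore $O(e^{-a\vartheta^2})$ there, for some $a>0$. The Taylor error is $O(n^{-2}(1+\vartheta)^2e^{-a\vartheta^2})=O(n^{-2})$, uniformly in $\theta$. This proves (I). \qed

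\medskip
The last estimate also shows that (I) remains true if, on its right side, each $c_\ell$ is changed by $O(n^{-2})$ and each $\widetilde n_\ell$ by $O(n^{-1})$.

\section{Proof of Theorem \ref{thm:chen}}

As $\varepsilon\to0$ we have $n^*\sim z^2/\varepsilon^2$ and $n_{\ell+1}/n_\ell\to1+\rho$. For $\ell<s$, the number $b_\ell$ tends to a limit in $(0,z)$. The indicator of acceptance is
\[
\sum_{\ell=1}^s\one\{T_\ell\le-b_\ell\}\prod_{i<\ell}\big(\one\{T_i\le b_i\}-\one\{T_i\le-b_i\}\big).
\]
Expand the products and apply Theorem \ref{thm:oc}(I) to each term. By (\ref{fisher}), the normal critical values corresponding to $\pm b_\ell$ are $\pm c_\ell$, where
\[
c_\ell=b_\ell-\frac{b_\ell^3+b_\ell}{4n_\ell}+O(\varepsilon^4),\qquad c_s=0.
\]
Both signs lead to the same sample size $n_\ell-c_\ell^2/2=\overline n_\ell+O(\varepsilon^2)$. By the remark ending Appendix C, the terms recombine, with error $O(\varepsilon^4)$, into the OC function of the known-variance plan with sample sizes $\overline n_\ell$ and boundaries $\pm c_\ell$.

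For $\ell<s$, use (\ref{fisher}) once more, together with $\varepsilon\sqrt{n_\ell}=z-b_\ell+O(\varepsilon^2)$. This gives
\begin{align*}
c_\ell+\varepsilon\sqrt{\overline n_\ell}
&=z+\frac{z^3+z-b_\ell^3-b_\ell}{4n_\ell}+\varepsilon\big(\sqrt{\overline n_\ell}-\sqrt{n_\ell-1}\big)+O(\varepsilon^4)\\
&=z+\frac{(z-b_\ell)(z^2+zb_\ell+b_\ell^2+1)+(z-b_\ell)(2-b_\ell^2)}{4n_\ell}+O(\varepsilon^4)
=z_\ell+O(\varepsilon^4).
\end{align*}
By the same remark, $c_\ell$ may be replaced by $z_\ell-\varepsilon\sqrt{\overline n_\ell}$, and the theorem follows. \qed

\end{document}
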